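\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\fw}{\mathfrak w}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\dist}{\operatorname{dist}}
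\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Neural networks of bounded depth overcome\\ the curse of dimensionality for space-time\\ solutions of semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solutions of high-dimensional semilinear heat equations can be approximated by neural networks whose size is polynomial in the dimension $d$ and in the inverse accuracy $1/\eps$, provided that the initial values can. The known constructions emulate Picard iterations, and their depth tends to infinity as $\eps\to0$. In this article we prove that for bounded solutions and sufficiently regular nonlinearities the depth need not grow at all. If the nonlinearity is real analytic, as in the Allen--Cahn equation, then polynomial size is achieved with \emph{one} hidden layer more than is used for the initial values. If it belongs to any Gevrey class, then \emph{two} additional hidden layers suffice, and the degree of the polynomial depends neither on the nonlinearity nor on the time horizon. For every Lipschitz nonlinearity one additional layer gives size $c(\eps)d^\gamma$ with $\gamma$ independent of $\eps$. These results hold in the uniform norm on space-time regions, for arbitrary time horizons, and for the ReLU, leaky ReLU, and softplus activations. We also prove that the additional layer cannot be saved. For every non-affine Lipschitz nonlinearity there are initial values approximable with one hidden layer whose solutions require superpolynomially many neurons in networks with one hidden layer, whatever the weights and the continuous activation.
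\end{abstract}

\tableofcontents

\section{Introduction}

The cost of grid based methods for partial differential equations (PDEs) is exponential in the dimension. Deep learning methods such as those of \cite{HJE,PINN,DGM} appear to avoid this curse of dimensionality (COD). They typically use artificial neural networks (ANNs) with a small number of hidden layers, which is chosen in advance and is not tied to the target accuracy.

The main theoretical support for these methods comes from approximation theorems. Such a theorem provides ANNs which approximate the solution with error $\eps$ and whose number of parameters is polynomial in $d$ and $1/\eps$. For linear equations see, e.g., \cite{GHJW,GGJKS}. Hutzenthaler et al.~\cite{HJKN} treated semilinear heat equations with Lipschitz nonlinearities. Their theorem has been extended to other equations, norms, and activations in \cite{CHW,AJKKP,NN1,NN2} and to residual networks in \cite{MS}. Ackermann et al.~\cite{AJKP}, whose article is our starting point, obtained $L^p$-approximations of the whole space-time solution.

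All these nonlinear results rest on the emulation of multilevel Picard approximations~\cite{MLP}. Each Picard level composes the nonlinearity with the previous levels and so adds to the depth. The number of hidden layers is therefore unbounded as $\eps\to0$; see \cite[Section~4.6]{AJKP} and the discussion in \cite[Section~1.2]{MS}. One could suspect that this is unavoidable, since there are simple families of functions which admit approximations of polynomial size only if the depth is allowed to grow \cite{GIJK,GGJ}. Approximation results for nonlinear PDEs with a fixed depth do exist, notably that of Marwah et al.~\cite{MLLR} for elliptic variational problems, but there the exponent of $d$ tends to infinity as $\eps\to0$.

This leads to the question of how many hidden layers a nonlinear heat flow really adds to those needed for its initial value. The next two theorems address it. We write $\|\cdot\|$ for the Euclidean norm.

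\begin{theorem}\label{thm:upper}
Let $\alpha\in\R\setminus\{-1,1\}$ and let $a\colon\R\to\R$ be one of the functions $x\mapsto\max\{x,\alpha x\}$ and $x\mapsto\ln(1+e^x)$, applied to vectors componentwise. For $d,h\in\N$ let $\mathbf N_{d,h}$ be the set of all tuples $\Phi=(A_1,\dots,A_{h+1})$ of affine maps $A_k\colon\R^{l_{k-1}}\to\R^{l_k}$ with $l_0=d$, $l_1,\dots,l_h\in\N$, and $l_{h+1}=1$, and put
\begin{equation}
\cR(\Phi)=A_{h+1}\circ a\circ A_h\circ\dots\circ a\circ A_1,
\qquad
\cP(\Phi)=\textstyle\sum_{k=1}^{h+1}l_k(l_{k-1}+1).
\end{equation}
Let $T\in(0,\infty)$, $\kappa\in[1,\infty)$, $H\in\N$, let $J\subseteq\R$ be a compact interval, and let $f\colon\R\to\R$ be Lipschitz continuous. For every $d\in\N$ let $g_d\in C^1(\R^d,J)$ and let $u_d\in C([0,T]\times\R^d,J)$ be a mild (for instance, a classical) solution of
\begin{equation}\label{eq:pde}
\tfrac{\partial}{\partial t}u_d=\Delta_xu_d+f(u_d),\qquad u_d(0,\cdot)=g_d.
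\end{equation}
Assume that for all $d\in\N$, $\eps\in(0,1]$ there is $\mathbf G\in\mathbf N_{d,H}$ with $\cP(\mathbf G)\le\kappa d^\kappa\eps^{-\kappa}$ and
\begin{equation}\label{eq:data}
\eps\|\nabla g_d(x)\|+|g_d(x)-(\cR(\mathbf G))(x)|\le\eps\kappa d^\kappa(1+\|x\|)^\kappa\qquad(x\in\R^d).
\end{equation}
Let $\Cost_h(d,\eps)$ be the infimum of $\cP(\mathbf U)$ over all $\mathbf U\in\mathbf N_{d+1,h}$ with
\begin{equation}\label{eq:error}
\sup_{t\in[0,T]}\ \sup_{x\in[-1/\eps,1/\eps]^d}|u_d(t,x)-(\cR(\mathbf U))(t,x)|\le\eps.
\end{equation}
Then there is $\gamma\in(0,\infty)$, depending only on $\kappa$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{it:an} If $f$ is real analytic on a neighborhood of $J$, then there is $c\in\R$ such that
\begin{equation}
\Cost_{H+1}(d,\eps)\le c\,d^\gamma\eps^{-c}\qquad(d\in\N,\ \eps\in(0,1]).
\end{equation}
\item\label{it:ge} If $f$ is of Gevrey class on a neighborhood of $J$, then there is $c\in\R$ such that
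\begin{equation}
\Cost_{H+2}(d,\eps)\le c\,d^\gamma\eps^{-\gamma}\qquad(d\in\N,\ \eps\in(0,1]).
\end{equation}
\item\label{it:li} For every $f$ and every $\eps\in(0,1]$ the number $c(\eps)=\sup_{d\in\N}d^{-\gamma}\Cost_{H+1}(d,\eps)$ is finite. If $f$ is infinitely differentiable on a neighborhood of $J$, then for every $\beta>0$ it holds that $\sup_{\eps\in(0,1]}\eps^\beta\ln c(\eps)<\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $T\in(0,\infty)$, let $f\colon\R\to\R$ be Lipschitz continuous, and let $I$ be a bounded open interval on which $f$ is not affine. Then there are $t\in(0,T]$, $\kappa\in[1,\infty)$, a compact interval $J$, and $g_d\in C^\infty(\R^d,I)$, $d\in\N$, such that
\begin{enumerate}[label=(\roman*)]
\item the bounded mild solutions $u_d$ of \eqref{eq:pde} satisfy the hypotheses of Theorem~\ref{thm:upper} with $H=1$, and
\item for every $\gamma>0$ there are $\eps>0$ and infinitely many $d\in\N$ such that for all $N\in\N$ with $N\le d^\gamma$, all $w_1,\dots,w_N\in\R^d$, and all $F_1,\dots,F_N\in C(\R,\R)$ it holds that
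\begin{equation}\label{eq:lower}
\sup_{x\in[0,1]^d}\Bigl|u_d(t,x)-\sum_{j=1}^NF_j(\langle w_j,x\rangle)\Bigr|>\eps.
\end{equation}
\end{enumerate}
\end{theorem}

Let us comment on these statements. The set $\mathbf N_{d,h}$ consists of the ordinary fully connected ANNs with $d$ inputs and $h$ hidden layers. The activations are those of \cite{AJKP}, with $\alpha=0$ giving the rectified linear unit (ReLU). Assumption \eqref{eq:data} is the assumption on the initial values in \cite[Corollary~5.5]{AJKP}, with the number $H$ of hidden layers made explicit. The uniform estimate \eqref{eq:error} implies $L^p$-estimates on $[0,T]\times[0,1]^d$ for every $p$. Gevrey class on an open set means that $f$ is smooth there and that $|f^{(j)}|\le c^{j+1}(j!)^s$ for some $c,s\ge1$ and all $j\in\N_0$.

Only the values of $f$ near $J$ matter, so polynomial nonlinearities are admitted after a truncation. Item~\ref{it:an} thus covers the Allen--Cahn equation, the Fisher--KPP equation, and the sine-Gordon equation. It also covers focusing nonlinearities such as $u^3$ and $e^u$ on every time interval on which the solutions are bounded uniformly in $d$. Item~\ref{it:ge} adds non-analytic terms such as the Arrhenius nonlinearity $(1-u)e^{-1/u}\one_{(0,\infty)}(u)$. No smallness of $T$, $f$, or $g_d$ is assumed.

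Take the Allen--Cahn nonlinearity $u-u^3$ and $J=[-1,1]$ as an example. For the class of initial values approximable with one hidden layer, the two theorems show that the least number of hidden layers which overcomes the COD is \emph{exactly two}. The initial value $(2+\frac25\|x\|^2)^{-1}$ of the Allen--Cahn benchmark in \cite{HJE} is a univariate function of a sum of univariate functions and satisfies \eqref{eq:data} with $H=2$. Three hidden layers therefore suffice for this benchmark in all dimensions and at all accuracies. If one asks only for a bound of the form $c(\eps)d^\gamma$, then item~\ref{it:li} and Theorem~\ref{thm:lower} determine the least number of hidden layers, for $H=1$, for every non-affine Lipschitz nonlinearity.

The results have the following limits. Unlike \cite{AJKP}, we assume that the solutions are bounded, and we obtain polynomial dependence on $1/\eps$ only under the regularity assumptions in items~\ref{it:an} and~\ref{it:ge}. We do not claim that the second layer in item~\ref{it:ge} is necessary. The lower bound concerns $H=1$; lower bounds at larger depth are tied to open problems in circuit complexity \cite{VRPS}. As in the works cited above, nothing is asserted about training.

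We now describe the proofs and their sources. To a set $\cV$ of functions we attach a norm whose unit ball is generated by cosines of linear combinations of translates of elements of $\cV$. Sampling, as in Maurey's argument \cite{Pisier} and Barron's theorem \cite{Barron}, shows that a function of polynomial norm costs one hidden layer on top of $\cV$. The norm is also submultiplicative, and the heat semigroup is bounded in it uniformly in $d$. Products and heat propagations, however deeply nested, thus increase the norm but not the depth. The task is to approximate $u_d$ within $\eps$ by a function whose norm is polynomial in $1/\eps$.

For analytic $f$ the natural candidate is the expansion of $u_d$ into products of translates of $g_d$ which underlies branching diffusions \cite{McKean,HOTTW}. In general it converges absolutely only for small data or short times. We join $u_d$ to a constant by a holomorphic family of solutions of modified equations. The family is defined on a complex neighborhood of $[0,1]$ which does not depend on $d$, and so $O(\ln(1/\eps))$ Taylor coefficients determine $u_d$ within $\eps$. The summation by a change of variables is classical; we use a logarithmic map as in Barvinok \cite[Section~2.2]{Barvinok}. Acebr\'on \& Rodr\'iguez-Rozas \cite{AR} have resummed divergent tree expansions numerically.

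For Gevrey $f$ we use two layers for two purposes. The first computes a rough approximation, with error a negative power of $\ln(1/\eps)$. Newton's method (quasilinearization, cf.\ \cite{BK}) shows that this is possible with polynomial norm. The second layer evaluates a high order expansion around the rough approximation. In both cases time is handled by interpolation between time slices, an idea which we take from \cite{AJKP}. The lower bound is a depth separation in the spirit of \cite{ES,Daniely}. Its proof uses the classical fact that a sum of ridge functions is annihilated by a homogeneous differential operator (see \cite{LP}).

Section~\ref{sec:pde} contains two estimates for solutions, and Section~\ref{sec:calculus} develops the ANN calculus. In Section~\ref{sec:expansions} we construct the approximations of controlled norm. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

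\section{Properties of mild solutions of semilinear heat equations}\label{sec:pde}

This section fixes the notion of solution and records two standard estimates. Whenever the hypotheses of Theorem~\ref{thm:upper} are in force, $C\ge1$ denotes a constant which may change from line to line. It may depend on $T$, $\kappa$, $H$, $J$, $f$, and on exponents $\beta,\gamma$ fixed in the statement at hand. It never depends on $d$ or on an accuracy parameter. We write $L$ for a Lipschitz constant of $f$ and $|J|$ for the length of $J$.

\subsection{Pointwise perturbation estimates}

\begin{definition}[Mild solutions]
Let $\cC_d$ be the space of bounded continuous real functions on $[0,T]\times\R^d$ with the supremum norm $\|\cdot\|_\infty$. We write $v(t)$ for $v(t,\cdot)$. Let $Z$ be a standard normal vector in $\R^d$. For bounded measurable functions $\varphi$ on $\R^d$ and $v$ on $[0,T]\times\R^d$ put
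\begin{equation}
(P\varphi)(t,x)=(P_t\varphi)(x)=\E[\varphi(x+\sqrt{2t}Z)],
\qquad
(\cI v)(t)=\int_0^tP_{t-s}v(s)\dd s.
\end{equation}
We call $u\in\cC_d$ a mild solution with initial value $g$ if $u=Pg+\cI f(u)$.
\end{definition}

For Lipschitz $f$ and bounded continuous $g$, Picard iteration gives a unique mild solution. Bounded classical solutions are mild solutions by the Feynman--Kac formula.

\begin{lemma}\label{lem:perturb}
Let $f$ be $L$-Lipschitz, let $g,\tilde g\colon\R^d\to\R$ be bounded and continuous, and let $u,\tilde u,E\in\cC_d$ satisfy $u=Pg+\cI f(u)$ and $\tilde u=P\tilde g+\cI[f(\tilde u)+E]$. Then for all $t\in[0,T]$ it holds pointwise that
\begin{equation}
|u(t)-\tilde u(t)|\le e^{Lt}\bigl(P_t|g-\tilde g|+T\|E\|_\infty\bigr).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Put $\varphi=|g-\tilde g|+T\|E\|_\infty$. Then $|u-\tilde u|\le P\varphi+L\cI|u-\tilde u|$. Iterate this inequality $n$ times and use $(\cI^kP\varphi)(t)=\frac{t^k}{k!}P_t\varphi$. The remainder is at most $\frac{(LT)^n}{n!}\|u-\tilde u\|_\infty$, which tends to zero.
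\end{proof}

\subsection{Regularity in time}

The following lemma is a version of \cite[Corollary~2.7]{AJKP}.

\begin{lemma}\label{lem:time}
Assume the hypotheses of Theorem~\ref{thm:upper}. Then for all $d\in\N$, $s,t\in[0,T]$, $x\in\R^d$ it holds that
\begin{equation}
|u_d(t,x)-u_d(s,x)|\le Cd^{2\kappa+1}(1+\|x\|)^\kappa|t-s|^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Let $\tau=t-s\ge0$. The gradient bound in \eqref{eq:data} gives
\begin{equation}
|u_d(\tau,y)-g_d(y)|\le\tau\max_J|f|+\kappa d^\kappa\sqrt{2\tau}\,\E\bigl[(1+\|y\|+\sqrt{2T}\|Z\|)^\kappa\|Z\|\bigr].
\end{equation}
The function $u_d(\cdot+\tau)$ is a mild solution on $[0,T-\tau]$ with initial value $u_d(\tau)$. Lemma~\ref{lem:perturb} therefore yields $|u_d(t)-u_d(s)|\le e^{LT}P_s|u_d(\tau)-g_d|$. The claim follows from the Gaussian moment bounds $\sup_dd^{-p/2}\E\|Z\|^p<\infty$, $p>0$.
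\end{proof}

\section{A calculus for ANNs with a prescribed number of hidden layers}\label{sec:calculus}

Here we introduce classes of functions which are efficiently approximable with $h$ hidden layers, and the norms described in the introduction. Proposition~\ref{prop:layer} connects the two notions. No PDE theory is used.

\subsection{ANNs and approximation classes}

We call $n=l_1+\dots+l_h$ the number of neurons of $\Phi\in\mathbf N_{d,h}$. It satisfies
\begin{equation}\label{eq:neurons}
n\le\cP(\Phi)\le(n+1)(n+d+1).
\end{equation}
ANNs with the same number of hidden layers can be placed side by side, and their numbers of neurons then add. Affine maps applied to the input or to the outputs are absorbed into the adjacent affine maps and cost no neurons.

\begin{lemma}\label{lem:oned}
Let $a$ be as in Theorem~\ref{thm:upper}. Then the following holds.
\begin{enumerate}[label=(\roman*)]
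\item The identity of $\R$ is realized by an ANN in $\mathbf N_{1,1}$ with two neurons.
\item Let $\lambda,b,\eta>0$ and let $\varphi\colon\R\to\R$ be $\lambda$-Lipschitz and constant on each side of some interval of length $b$. Then some $\Phi\in\mathbf N_{1,1}$ with at most $2\lambda b/\eta+4$ neurons satisfies $\sup_\R|\varphi-\cR(\Phi)|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:oned}]
We have $\max\{x,\alpha x\}=\frac{1+\alpha}2x+\frac{|1-\alpha|}2|x|$, with both coefficients nonzero. For this activation, $x$ and $\max\{x,0\}$ are therefore linear combinations of $a(x)$ and $a(-x)$. For the softplus function, $a(x)-a(-x)=x$ and $|a(rx)/r-\max\{x,0\}|\le(\ln2)/r$ for all $r>0$. This proves (i).

For (ii), interpolate $\varphi$ linearly on $n=\lceil\lambda b/\eta\rceil$ equal subintervals. The error is at most $\eta/2$, and the interpolant is a constant plus a linear combination of $n+1$ translates of $\max\{x,0\}$. Each translate is approximated uniformly and arbitrarily well with at most two neurons.
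\end{proof}

\begin{definition}[Approximation classes]\label{def:class}
Let $d,h\in\N$, $\gamma\ge1$, $\Lambda\ge\max\{2,d\}$, and write $Q_\eta=[-1/\eta,1/\eta]^d$. We let $\cA(d,h,\gamma,\Lambda)$ be the set of all $\varphi\colon\R^d\to[-\Lambda,\Lambda]$ such that for every $\eta\in(0,1]$
\begin{enumerate}[label=(\alph*)]
\item some $\Phi\in\mathbf N_{d,h}$ with at most $(\Lambda/\eta)^\gamma$ neurons satisfies $\sup_{Q_\eta}|\varphi-\cR(\Phi)|\le\eta$, and
\item $|\varphi(x)-\varphi(x')|\le\eta$ for all $x,x'\in Q_\eta$ with $\|x-x'\|\le(\eta/\Lambda)^\gamma$.
\end{enumerate}
\end{definition}

These classes increase with $\gamma$ and $\Lambda$. Applying the definition with $\eta/B$ in place of $\eta$ shows that
\begin{equation}\label{eq:scaling}
B\,\cA(d,h,\gamma,\Lambda)\subseteq\cA(d,h,\gamma,B\Lambda)\qquad(B\ge1).
\end{equation}

\begin{lemma}\label{lem:data}
Assume the hypotheses of Theorem~\ref{thm:upper}. Then $g_d\in\cA(d,H,2\kappa(\kappa+1),Cd)$ for all $d\in\N$.
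\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
Let $\Lambda=\max\{2\kappa d,\max_{y\in J}|y|\}$. On $Q_\eta$ we have $1+\|x\|\le2d/\eta$, and hence $\kappa d^\kappa(1+\|x\|)^\kappa\le(\Lambda/\eta)^{2\kappa}$. The gradient bound in \eqref{eq:data} now gives (b). The ANN $\mathbf G$ for $\eps=(\eta/\Lambda)^{2\kappa+1}$ gives (a).
\end{proof}

\subsection{Trigonometric norms generated by a set of functions}

\begin{definition}[Atoms and trigonometric norms]\label{def:norm}
Let $\cV$ be a nonempty set of functions $\R^d\to\R$. An \emph{atom} over $\cV$ is a function
\begin{equation}\label{eq:atom}
x\mapsto\frac1{\fw}\cos\Bigl(\theta+\sum_{i=1}^j\xi_i\varphi_i(x+y_i)\Bigr),
\qquad
\fw=1+j+\sum_{i=1}^j|\xi_i|+\frac{\max_i\|y_i\|}{\sqrt d},
\end{equation}
where $j\in\N_0$, $\theta\in[0,2\pi)$, $\xi_i\in\R$, $\varphi_i\in\cV$, $y_i\in\R^d$, and $\max\emptyset=0$. We call $\fw$ its weight. Let $\cK(\cV)$ be the closed convex hull of the atoms in the topology of pointwise convergence, and put
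\begin{equation}
\|\psi\|_\cV=\inf\{B>0\colon\psi\in B\,\cK(\cV)\}\in[0,\infty].
\end{equation}
For a function $v$ on $[0,T]\times\R^d$ put $\|v\|_\cV=\sup_{t\in[0,T]}\|v(t)\|_\cV$. We abbreviate $\|\cdot\|_{\{g\}}$ to $\|\cdot\|_g$.
\end{definition}

The set $\cK(\cV)$ is closed, convex, and symmetric, and its elements are bounded by $1$. Hence $\|\cdot\|_\cV$ is an extended norm which dominates the supremum norm and satisfies $\|1\|_\cV=1$. Its ball of radius $B$ is $B\,\cK(\cV)$, which is closed under pointwise limits. We normalize Fourier transforms by $F(y)=\int\hat F(\xi)e^{\ii\xi y}\dd\xi$.

\begin{lemma}\label{lem:algebra}
Let $\cV$ be as in Definition~\ref{def:norm} and let $\vartheta=1+\sqrt{2T}$. Then the following holds.
\begin{enumerate}[label=(\roman*)]
\item\label{it:prod} If $\psi$ and $\psi'$ have finite norm, then $\|\psi\psi'\|_\cV\le\|\psi\|_\cV\|\psi'\|_\cV$.
\item\label{it:int} Let $\mu$ be a measure, let $\omega\mapsto\psi_\omega(x)$ be measurable for every $x$, and let $\|\psi_\omega\|_\cV\le b(\omega)$ with $b$ integrable. Then $\|\int\psi_\omega\,\mu(\mathrm d\omega)\|_\cV\le\int b\dd\mu$.
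\item\label{it:heat} For bounded measurable $\psi$ it holds that $\|P\psi\|_\cV\le\vartheta\|\psi\|_\cV$. If $v$ is bounded and measurable and $\|v(s)\|_\cV\le b(s)$ with $b$ continuous, then $\|(\cI v)(t)\|_\cV\le\vartheta\int_0^tb(s)\dd s$.
\item\label{it:comp} For every compact interval $I$ there is $c_I\in\R$, depending only on $I$, such that for all $\varphi\in\cV$ and all $F\in C^3(\R,\R)$ supported in $I$ it holds that
\begin{equation}
\|F\circ\varphi\|_\cV\le c_I(\|F\|_\infty+\|F'''\|_\infty).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:algebra}]
Consider two atoms $\fw^{-1}\cos S$ and $(\fw')^{-1}\cos S'$. The phases $S\pm S'$ have the form in \eqref{eq:atom}, with weight at most $\fw+\fw'-1\le\fw\fw'$. Since $2\cos S\cos S'=\cos(S+S')+\cos(S-S')$, the product of the two atoms lies in $\cK(\cV)$. Multiplication by a fixed function is linear and continuous for pointwise convergence. Passing to closed convex hulls, one factor at a time, proves \ref{it:prod}.

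A continuous linear functional $\ell$ for this topology is a finite linear combination of point evaluations. If $\ell\le1$ on $\cK(\cV)$, then $\ell(\int\psi_\omega\,\mu(\mathrm d\omega))=\int\ell(\psi_\omega)\,\mu(\mathrm d\omega)\le\int b\dd\mu$. The Hahn--Banach theorem gives \ref{it:int}.

Translating a phase by $y$ increases its weight by at most $\|y\|/\sqrt d$. Therefore $\|\psi(\cdot+y)\|_\cV\le(1+\|y\|/\sqrt d)\|\psi\|_\cV$. Together with \ref{it:int} and $\E\|Z\|\le\sqrt d$, this proves \ref{it:heat}.

Finally, $F\circ\varphi=\int|\hat F(\xi)|\cos(\xi\varphi+\arg\hat F(\xi))\dd\xi$. By \ref{it:int} its norm is at most $\int(2+|\xi|)|\hat F(\xi)|\dd\xi$. The bound $|\hat F(\xi)|\le|I|\min\{\|F\|_\infty,|\xi|^{-3}\|F'''\|_\infty\}$ yields \ref{it:comp}.
\end{proof}

Apply item~\ref{it:comp} to a smooth compactly supported function which equals the identity on $J$. Under the hypotheses of Theorem~\ref{thm:upper} this gives
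\begin{equation}\label{eq:gnorm}
\|g_d\|_\cV+\|Pg_d\|_\cV\le C\qquad\text{whenever }g_d\in\cV.
\end{equation}

\subsection{ANN approximations with one additional hidden layer}

\begin{proposition}\label{prop:layer}
For every $\gamma\ge1$ there is $\gamma'\ge1$ such that for all $d,h\in\N$, $\Lambda\ge\max\{2,d\}$, and all nonempty $\cV\subseteq\cA(d,h,\gamma,\Lambda)$ it holds that
\begin{equation}
\cK(\cV)\subseteq\cA(d,h+1,\gamma',\Lambda).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
Fix $\psi\in\cK(\cV)$ and $\eta\in(0,1]$, and put
\begin{equation}
R=8/\eta,\qquad\tau=\eta/(16\Lambda),\qquad\sigma=(\tau/\Lambda)^\gamma\ge(\eta/\Lambda)^{6\gamma}.
\end{equation}
Fix a representation \eqref{eq:atom} of each atom. Call the atom light if $\fw\le R$ and heavy otherwise. Heavy atoms are bounded by $\eta/8$. For a light atom we have $j\le R$ and $x+y_i\in Q_\tau$ for all $x\in Q_\eta$. Moreover, changing each number $\varphi_i(x+y_i)$ by at most $\tau$ changes the value of an atom by at most $\tau$.

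Property (b) of the $\varphi_i$ thus shows that every atom $A$ satisfies
\begin{equation}\label{eq:equi}
|A(x)-A(x')|\le\eta/4\qquad(x,x'\in Q_\eta,\ \|x-x'\|\le\sigma).
\end{equation}
This inequality passes to all of $\cK(\cV)$, which proves (b) for $\psi$.

Choose a $\sigma$-dense set $X\subseteq Q_\eta$ with $|X|\le(3\sqrt d/(\eta\sigma))^d$. Some finite convex combination of atoms is within $\eta/8$ of $\psi$ on $X$. Draw
\begin{equation}
N=\lfloor128\eta^{-2}\ln(2|X|)\rfloor+1
\end{equation}
atoms independently according to its coefficients. By Hoeffding's inequality, their average deviates from the convex combination by more than $\eta/8$ somewhere on $X$ with probability at most $2|X|\exp(-N\eta^2/128)<1$. So there are atoms $A_1,\dots,A_N$ whose average is within $\eta/4$ of $\psi$ on $X$. By \eqref{eq:equi} it is within $3\eta/4$ of $\psi$ on $Q_\eta$.

Replace the heavy atoms among $A_1,\dots,A_N$ by zero. In each light atom replace every $\varphi_i$ by an ANN from property (a) with accuracy $\tau$. On $Q_\eta$ the resulting phases have modulus at most $2\pi+R(\Lambda+1)\le3R\Lambda$. On $[-3R\Lambda,3R\Lambda]$ replace the cosine by an ANN with one hidden layer and error $\eta/8$, as provided by Lemma~\ref{lem:oned}. Each atom has now changed by at most $\eta/4$ on $Q_\eta$, so the total error is at most $\eta$.

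The new phases are affine functions of the last hidden layers of the ANNs for the $\varphi_i$. The new average is therefore realized with $h+1$ hidden layers. (If no $\varphi_i$ occurs, include one unused ANN for an element of $\cV$.) The number of neurons is at most
\begin{equation}
NR(\Lambda/\tau)^\gamma+N(96R\Lambda/\eta+4).
\end{equation}
Since $d\le\Lambda$ and $\Lambda/\eta\ge2$, this is at most $(\Lambda/\eta)^{\gamma'}$ for some $\gamma'\ge6\gamma$ depending only on $\gamma$.
\end{proof}

\section{Approximations of solutions with controlled trigonometric norms}\label{sec:expansions}

The hypotheses of Theorem~\ref{thm:upper} are assumed throughout this section. We approximate $u_d$ uniformly on all of $[0,T]\times\R^d$, with norm bounds which do not depend on $d$. The main results are Proposition~\ref{prop:analytic} for analytic nonlinearities and Proposition~\ref{prop:gevrey} for Gevrey nonlinearities. In the proofs we write $u=u_d$ and $g=g_d$.

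\subsection{Lipschitz continuous nonlinearities}

\begin{lemma}\label{lem:picard}
For every $\delta>0$ there is $B\in[1,\infty)$ such that for every $d\in\N$ some $v\in\cC_d$ satisfies $\|u_d-v\|_\infty\le\delta$ and $\|v\|_{g_d}\le B$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:picard}]
Let $M=e^{LT}(|J|+1)$ and $\tau\in(0,1/T]$. Choose a polynomial $p$ with $|p-f|\le\tau$ on $J+[-M,M]$. Let $v_0$ be a constant in $J$ and put $v_{k+1}=Pg+\cI p(v_k)$. Induction on $k$ shows that
\begin{equation}
\sup_{\R^d}|v_k(t)-u(t)|\le|J|\frac{(Lt)^k}{k!}+\tau T\sum_{i=0}^{k-1}\frac{(Lt)^i}{i!}\le M.
\end{equation}
The last inequality keeps $v_k$ in the interval on which $p$ approximates $f$. Choose $\tau$ and $k$, independently of $d$, such that the middle term is at most $\delta$ on $[0,T]$. Lemma~\ref{lem:algebra} and \eqref{eq:gnorm} bound $\|v_k\|_g$ independently of $d$.
\end{proof}

\subsection{Real analytic nonlinearities}

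For $r>0$ let $\Omega_r=\{z\in\C\colon\dist(z,[0,1])<r\}$. We want to join $u_d$ to a constant by a holomorphic family. Merely scaling the initial value would not do, since the intermediate solutions could leave the region where $f$ is analytic. Instead we first turn on the initial value and then turn on the nonlinearity on a growing time interval. Along this path the solutions stay in $J$. Bernstein polynomials provide a nearby path which is holomorphic.

\begin{lemma}\label{lem:family}
Let $f$ be real analytic on a neighborhood of $J$. Then there are $r\in(0,1]$ and $C$ such that for every $d\in\N$ there are functions $U^z\colon[0,T]\times\R^d\to\C$, $z\in\Omega_r$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The map $z\mapsto U^z(t,x)$ is holomorphic and bounded by $C$ for all $(t,x)$, and $U^1=u_d$.
\item The coefficients of the Taylor expansion $U^z=\sum_{k\ge0}z^kU_k$ at $0$ belong to $\cC_d$ and satisfy $\|U_k\|_{g_d}\le C^{k+1}$.
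\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Choose $\rho,M>0$ such that $f$ extends holomorphically to a neighborhood of the convex set $J_\rho=\{\zeta\in\C\colon\dist(\zeta,J)\le\rho\}$, with $|f|,|f'|\le M$ on $J_\rho$. Fix $o\in J$. For an integer $N$ to be chosen, define
\begin{equation}
\mu(z)=1-(1-z)^N,\qquad
\chi(z,s)=\sum_{i=1}^N\binom Niz^i(1-z)^{N-i}\one_{[0,iT/N]}(s).
\end{equation}
For continuous $J_\rho$-valued functions $w$ put
\begin{equation}
\Psi_z(w)=o+\mu(z)(Pg-o)+\cI[\chi(z,\cdot)f(w)].
\end{equation}
Then $\Psi_0(w)=o$ and $\Psi_1(w)=Pg+\cI f(w)$.

\emph{Step 1: approximate fixed points.} Let $z_0\in[0,1]$ and let $X$ be binomial with parameters $N$ and $z_0$. For $s>0$ we have $\chi(z_0,s)=\E[\one_{[0,XT/N]}(s)]$. Consequently
\begin{equation}\label{eq:bernstein}
\int_0^T\chi(z_0,s)\dd s=Tz_0,\qquad
\int_0^T|\chi(z_0,s)-\one_{[0,z_0T]}(s)|\dd s\le T\,\E\Bigl|\frac XN-z_0\Bigr|\le\frac T{\sqrt N}.
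\end{equation}
If $z_0<N^{-1/2}$, let $w=o+\mu(z_0)(Pg-o)$. If $z_0\ge N^{-1/2}$, let $w(t)=u(t)$ for $t\le z_0T$ and $w(t)=P_{t-z_0T}u(z_0T)$ for $t>z_0T$. In the second case $w=Pg+\cI[\one_{[0,z_0T]}f(w)]$ and $1-\mu(z_0)\le e^{-\sqrt N}$. In both cases $w$ takes values in $J$, and \eqref{eq:bernstein} gives
\begin{equation}
\|\Psi_{z_0}(w)-w\|_\infty\le|J|e^{-\sqrt N}+MTN^{-1/2}.
\end{equation}
Fix $N$ such that the right side is at most $\frac12\rho e^{-MT}$.

\emph{Step 2: exact fixed points.} The functions $\mu$ and $\chi(\cdot,s)$ are polynomials of degree at most $N$ with coefficients bounded uniformly in $s$. So there is $r\in(0,1]$, independent of $z_0$ and $d$, such that $\|\Psi_z(w)-w\|_\infty\le\rho e^{-MT}$ for all complex $z$ with $|z-z_0|<r$. Because $|\chi(z,s)|$ may slightly exceed $1$ for complex $z$, we enlarge $M$ at the outset so that $|f'|\le M/2$ on $J_\rho$, and we decrease $r$ so that $|\chi(z,s)|\le2$ on $\Omega_r$.

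By induction, the iterates $w_k=\Psi_z^k(w)$ are well defined and satisfy
\begin{equation}
\sup_{\R^d}|w_{k+1}(t)-w_k(t)|\le\rho e^{-MT}\frac{(Mt)^k}{k!}.
\end{equation}
Indeed, summing these bounds keeps every iterate within $\rho$ of $w$, and hence in $J_\rho$. The iterates are holomorphic in $z$. They converge, uniformly in $(z,t,x)$, to a $J_\rho$-valued fixed point $U^z$ of $\Psi_z$. By Gronwall's inequality there is at most one such fixed point. The definitions on different discs therefore agree, and $U^0=o$ and $U^1=u$. This proves (i).

\emph{Step 3: Taylor coefficients.} Write $\mu(z)=\sum_{i=1}^N\mu_iz^i$ and $\chi(z,s)=\sum_{i=1}^N\chi_i(s)z^i$, and put $\mu_i=0$ for $i>N$. Write $f(o+\zeta)=\sum_{j\ge0}f_j\zeta^j$, where the $f_j$ are real and $|f_j|\le M\rho^{-j}$. By (i) and Cauchy's estimates, $\|U^z-o\|_\infty\le\rho/2$ for small $|z|$. We may therefore compare coefficients in $U^z=\Psi_z(U^z)$. For $k\ge1$ this gives
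\begin{equation}\label{eq:recursion}
U_k=\mu_k(Pg-o)+\sum_{i=1}^{\min\{k,N\}}\cI[\chi_iE_{k-i}],
\end{equation}
where $E_m$ is the coefficient of $z^m$ in $\sum_jf_j(\sum_{l\ge1}z^lU_l)^j$. Since $E_m$ is a real polynomial in $U_1,\dots,U_m$, all $U_k$ lie in $\cC_d$.

For $\sigma\in(0,1]$ put $S_n=\sum_{k=1}^n\sigma^k\|U_k\|_g$. Lemma~\ref{lem:algebra}, \eqref{eq:gnorm}, and \eqref{eq:recursion} yield
\begin{equation}
S_{n+1}\le C\sigma\Bigl(1+\sum_{j\ge0}(S_n/\rho)^j\Bigr),\qquad S_0=0,
\end{equation}
with $C$ independent of $\sigma$ and $n$. Choose $\sigma$ with $3C\sigma\le\rho/2$. Then $S_n\le\rho/2$ for all $n$ by induction. Hence $\|U_k\|_g\le\rho\sigma^{-k}$ for $k\ge1$, which proves (ii).
\end{proof}

The Taylor series in Lemma~\ref{lem:family} need not converge at $z=1$. The next lemma sums it at a geometric rate, with bounded coefficients.

\begin{lemma}\label{lem:summation}
Let $r\in(0,1]$. Then there are $q\in(0,1)$ and $c_{n,k}\in[0,1]$, $0\le k\le n$, such that for all $n\in\N$ and all bounded holomorphic $F\colon\Omega_r\to\C$ it holds that
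\begin{equation}
\Bigl|F(1)-\sum_{k=0}^nc_{n,k}\frac{F^{(k)}(0)}{k!}\Bigr|\le\frac{q^{n+1}}{1-q}\sup_{\Omega_r}|F|.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:summation}]
Let $\lambda=r/4$, $b=1-e^{-1-1/\lambda}$, and $\psi(\zeta)=-\lambda\ln(1-b\zeta)$. For $|\zeta|<1$ we have $-\lambda<\operatorname{Re}\psi(\zeta)<1+\lambda$ and $|\operatorname{Im}\psi(\zeta)|<\pi\lambda/2$. Thus $\psi$ maps the unit disc into $\Omega_r$. Moreover, $\psi(0)=0$ and $\psi(q)=1$ for $q=(1-e^{-1/\lambda})/b\in(0,1)$.

Write $\psi(\zeta)^k=\sum_{j\ge k}\psi_{k,j}\zeta^j$ and put $c_{n,k}=\sum_{j=k}^n\psi_{k,j}q^j$. All $\psi_{k,j}$ are nonnegative, so $0\le c_{n,k}\le\psi(q)^k=1$. The sum in the statement is the Taylor polynomial of degree $n$ of $F\circ\psi$, evaluated at $q$. The Taylor coefficients of $F\circ\psi$ are bounded by $\sup|F|$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:analytic}
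Let $f$ be real analytic on a neighborhood of $J$. Then for all $d\in\N$, $\delta\in(0,1]$ there is $v\in\cC_d$ with $\|u_d-v\|_\infty\le\delta$ and $\|v\|_{g_d}\le C\delta^{-C}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
By Lemmas~\ref{lem:family} and~\ref{lem:summation}, the function $v=\sum_{k=0}^nc_{n,k}U_k$ satisfies $\|u-v\|_\infty\le Cq^n$ and $\|v\|_g\le(n+1)C^{n+1}$. Take the least $n\in\N$ with $Cq^n\le\delta$. It is bounded by a constant multiple of $1+\ln(1/\delta)$.
\end{proof}

\subsection{Smooth nonlinearities}

Each step of Newton's method squares the error. We show that it multiplies the logarithm of the norm only by an arbitrarily small power of the inverse error.

\begin{proposition}\label{prop:smooth}
Let $f$ be infinitely differentiable on a neighborhood of $J$ and let $\beta>0$. Then for all $d\in\N$, $\delta\in(0,1]$ there is $v\in\cC_d$ with $\|u_d-v\|_\infty\le\delta$ and $\|v\|_{g_d}\le\exp(C\delta^{-\beta})$.
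\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Multiplying $f$ by a cutoff function which equals $1$ near $J$ does not change the equation for $u$. So assume that $f\in C_c^\infty(\R)$. Let $b=\beta/10$ and $I=J+[-1,1]$.

\emph{Step 1: polynomials.} Let $\tau\in(0,1]$. We claim that there are an integer $1\le D\le C\tau^{-b}$ and real polynomials $p_0,p_1$ of degree at most $D$ with
\begin{equation}\label{eq:poly}
|p_0-f|\le\tau\quad\text{and}\quad|p_1-f'|\le\tau\quad\text{on }I,
\end{equation}
such that the absolute values of the coefficients of each $p_i$ sum to at most $e^D$.

Since $\hat f$ decays faster than every power, restricting the Fourier integrals of $f$ and $f'$ to $|\xi|\le\Xi=C\tau^{-b}$ causes an error of at most $\tau/2$. In the restricted integrals replace $e^{\ii\xi y}$ by its Taylor polynomial of degree $D$. If $D$ is a sufficiently large constant multiple of $\Xi$, the additional error on $I$ is at most $Ce^{-D}\le\tau/2$, and the coefficient sums are at most $Ce^\Xi\le e^D$. This proves the claim.

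\emph{Step 2: one Newton step.} Let $v\in\cC_d$ satisfy $\|u-v\|_\infty\le\eta$ and $\|v\|_g\le B$, where $\eta\in(0,1]$ and $B\ge3$. Take $p_0,p_1$ from Step~1 with $\tau=\eta^2$, and define
\begin{equation}
w_0=v,\qquad w_{i+1}=Pg+\cI[p_0(v)+p_1(v)(w_i-v)].
\end{equation}
Subtracting the equation for $u$ gives
\begin{equation}
w_{i+1}-u=\cI[p_1(v)(w_i-u)]+\cI[p_0(v)+p_1(v)(u-v)-f(u)].
\end{equation}
By \eqref{eq:poly} and Taylor's formula the last bracket is bounded by $(\|f''\|_\infty+2)\eta^2$. Also $|p_1(v)|\le L_1$, where $L_1=\|f'\|_\infty+1$. Therefore
\begin{equation}
\|w_N-u\|_\infty\le\frac{(L_1T)^N}{N!}+Te^{L_1T}(\|f''\|_\infty+2)\eta^2.
\end{equation}
The first term is at most $\eta^2$ for some $N\le C\tau^{-b}$.

For the norms, Lemma~\ref{lem:algebra} gives $\|p_0(v)\|_g,\|p_1(v)\|_g\le e^DB^D\le B^{2D}$. Hence $\|w_{i+1}\|_g\le CB^{2D}\max\{B,\|w_i\|_g\}$, and so $\|w_N\|_g\le B(CB^{2D})^N$. Since $DN\le C\eta^{-4b}$, there is a constant $A\ge1$, independent of $d$, $\eta$, and $B$, such that
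\begin{equation}\label{eq:newton}
\|w_N-u\|_\infty\le A\eta^2,\qquad\|w_N\|_g\le B^{A\eta^{-4b}}.
\end{equation}

\emph{Step 3: iteration.} Let $\eta_j=A^{-1}2^{-2^j}$, so that $\eta_{j+1}=A\eta_j^2$. Start from an approximation of accuracy $\eta_0$ given by Lemma~\ref{lem:picard} and apply \eqref{eq:newton} repeatedly. We obtain $v_j\in\cC_d$ and $B_j\ge3$ with $\|u-v_j\|_\infty\le\eta_j$, $\|v_j\|_g\le B_j$, and
\begin{equation}
\ln B_j\le C\prod_{i=0}^{j-1}A\eta_i^{-4b}\le C^{j+1}2^{4b2^j}\le C\,2^{5b2^j}.
\end{equation}
The least $j\in\N_0$ with $\eta_j\le\delta$ satisfies $2^{2^j}\le2\delta^{-2}$. For this $j$ we get $\ln B_j\le C\delta^{-10b}=C\delta^{-\beta}$.
\end{proof}

\subsection{Gevrey nonlinearities}

We next expand the solution around a rough approximation $v$ and measure the result in the norm generated by $v$ itself. In that norm the functions $f^{(j)}(v)$ are controlled by the derivatives of $f$ alone, however complicated $v$ may be.

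\begin{lemma}\label{lem:correct}
Let $f$ be of Gevrey class of order $s>1$ on a neighborhood of $J$. Then there is $C_0\ge2$ such that the numbers $M_n=C_0n^{3s}$ have the following property. For all $d,n\in\N$ and all $v\in\cC_d$ with $\|u_d-v\|_\infty\le M_n^{-2}$ there is $\tilde v\in\cC_d$ with
\begin{equation}
\|u_d-\tilde v\|_\infty\le M_n^{-n}
\qquad\text{and}\qquad
\|\tilde v\|_\cV\le M_n^n,
\end{equation}
where $\cV=\{g_d\}\cup\{v(t)\colon t\in[0,T]\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Since $s>1$, there are cutoff functions of Gevrey order $s$ (see \cite[Section~1.3]{Hormander}). We may therefore assume that $f$ has compact support and that $\|f^{(j)}\|_\infty\le C^{j+1}(j!)^s$ for all $j$. Put $\delta=M_n^{-2}\le1$. The constants below do not depend on $n$, $v$, or $C_0$.

\emph{Step 1: coefficients and residual.} Let $q_j=f^{(j)}(v)/j!$. Lemma~\ref{lem:algebra}\ref{it:comp} gives $\|q_j\|_\cV\le C^{j+1}(j!)^{s-1}$. In particular $\|q_0\|_\cV,\|q_1\|_\cV\le C$. Moreover, for $\lambda=Cn^s\ge1$ we have
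\begin{equation}\label{eq:lambda}
\|q_j\|_\infty\le\|q_j\|_\cV\le\lambda^j\quad(1\le j\le n),
\qquad
\frac{\|f^{(n+1)}\|_\infty}{(n+1)!}\le\lambda^{n+1}.
\end{equation}
As $v$ takes values in $J+[-1,1]$, the argument for \eqref{eq:gnorm} also gives $\|v\|_\cV\le C$. The residual
\begin{equation}
r=Pg+\cI f(v)-v=(u-v)+\cI[f(v)-f(u)]
\end{equation}
thus satisfies $\|r\|_\cV\le C$ and $\|r\|_\infty\le C\delta$.

\emph{Step 2: one expansion in two norms.} Let $\|\cdot\|_*$ stand for either $\|\cdot\|_\infty$ or $\|\cdot\|_\cV$. By Lemma~\ref{lem:algebra}, the $i$-th power of the operator $w\mapsto\cI[q_1w]$ has norm at most $(\vartheta T\|q_1\|_\cV)^i/i!$ with respect to $\|\cdot\|_*$. The inverse $\cS$ of $w\mapsto w-\cI[q_1w]$ on $\cC_d$ is therefore given by its Neumann series. There is a constant $A\ge1$ which bounds both $\cS$ and $\cS\cI$ in both norms. Define
\begin{equation}\label{eq:wk}
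w_1=\cS r,\qquad
w_k=\cS\cI\Biggl[\sum_{j=2}^nq_j\sum_{\substack{k_1+\dots+k_j=k\\k_1,\dots,k_j\ge1}}w_{k_1}\cdots w_{k_j}\Biggr]\quad(k\ge2).
\end{equation}
We claim that
\begin{equation}\label{eq:majorant}
\|w_k\|_*\le(8A^2\lambda^2\|r\|_*)^k\qquad(k\in\N).
\end{equation}
This is clear if $r=0$. Otherwise let $\sigma=(8A^2\lambda^2\|r\|_*)^{-1}$, $\rho=(4A\lambda^2)^{-1}$, and $S_m=\sum_{k=1}^m\sigma^k\|w_k\|_*$. If $S_m\le\rho$, then \eqref{eq:lambda} and \eqref{eq:wk} give
\begin{equation}
S_{m+1}\le A\sigma\|r\|_*+A\sum_{j\ge2}(\lambda S_m)^j\le\frac\rho2+2A\lambda^2\rho^2=\rho.
\end{equation}
Since $S_0=0$ and $\rho\le1$, this proves \eqref{eq:majorant}. With Step~1 we obtain a constant $C_1\ge1$ such that
\begin{equation}\label{eq:two}
\|w_k\|_\infty\le(C_1\lambda^2\delta)^k,\qquad\|w_k\|_\cV\le(C_1\lambda^2)^k.
\end{equation}

\emph{Step 3: truncation.} For large $C_0$ we have $C_1\lambda^2\delta\le1/2$. Then $w=\sum_{k\ge1}w_k$ converges absolutely in $\cC_d$, and $\|w\|_\infty\le2C_1\lambda^2\delta$. Summing \eqref{eq:wk} shows that $w=r+\cI[\sum_{j=1}^nq_jw^j]$. By Taylor's formula and \eqref{eq:lambda},
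\begin{equation}
v+w=Pg+\cI\Bigl[\sum_{j=0}^nq_jw^j\Bigr]=Pg+\cI[f(v+w)+E],
\qquad\|E\|_\infty\le(\lambda\|w\|_\infty)^{n+1}.
\end{equation}
Lemma~\ref{lem:perturb} gives $\|u-v-w\|_\infty\le C(2C_1\lambda^3\delta)^{n+1}$. Now let $\tilde v=v+\sum_{k=1}^nw_k$. Using \eqref{eq:two} for the omitted terms and for the retained terms, we find
\begin{equation}
\|u-\tilde v\|_\infty\le(Cn^{3s}\delta)^{n+1},\qquad\|\tilde v\|_\cV\le(Cn^{3s})^n.
\end{equation}
Both assertions follow once $C_0$ exceeds this last constant $C$.
\end{proof}

\begin{proposition}\label{prop:gevrey}
Let $f$ be of Gevrey class on a neighborhood of $J$. Then for all $d\in\N$, $\delta\in(0,1]$ there are a nonempty set $\cV$ of functions on $\R^d$ and $\tilde v\in\cC_d$ with
\begin{equation}
\sup_{\varphi\in\cV}\|\varphi\|_{g_d}\le C\delta^{-1},\qquad
\|\tilde v\|_\cV\le C\delta^{-2},\qquad
\|u_d-\tilde v\|_\infty\le\delta.
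\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:gevrey}]
We may assume that the Gevrey order satisfies $s>1$. Let $n\in\N$ be minimal with $M_n^n\ge1/\delta$. Since $M_k\ge2$ for all $k$, we have $n\le1+\log_2(1/\delta)$. Since $\sup_{k\ge2}M_k^k/M_{k-1}^{2(k-1)}<\infty$, we also have $M_n^n\le C\delta^{-2}$.

Apply Proposition~\ref{prop:smooth} with $\beta=1/(12s)$ and accuracy $M_n^{-2}$. It gives $v\in\cC_d$ with $\|u-v\|_\infty\le M_n^{-2}$ and
\begin{equation}
\|v\|_g\le\exp(CM_n^{2\beta})\le\exp(C\sqrt n)\le C\delta^{-1}.
\end{equation}
Lemma~\ref{lem:correct} and \eqref{eq:gnorm} now provide $\cV$ and $\tilde v$.
\end{proof}

\section{ANN approximations of bounded depth for space-time solutions}\label{sec:upper}

It remains to turn the approximations of Section~\ref{sec:expansions} into ANNs in $(t,x)$. Multiplying time slices by hat functions with a separate product network would cost further depth. We avoid this by a trigonometric partition of unity, which lets the last hidden layer perform the multiplication as well.

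\subsection{From time slices to space-time ANNs}

\begin{proposition}\label{prop:transfer}
Assume the hypotheses of Theorem~\ref{thm:upper}, let $h\in\{H,H+1\}$, and let $\gamma\ge1$. Then there is $\gamma'$, depending only on $\gamma$ and $\kappa$, with the following property. Let $d\in\N$, $\eps\in(0,1]$, $\Lambda\ge\max\{2,d\}$, $B\ge1$, let $\cV\subseteq\cA(d,h,\gamma,\Lambda)$ be nonempty, and let $v\in\cC_d$ satisfy $\|u_d-v\|_\infty\le\eps/3$ and $\|v\|_\cV\le B$. Then
\begin{equation}
\Cost_{h+1}(d,\eps)\le C(\Lambda B/\eps)^{\gamma'}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
By Lemma~\ref{lem:time} there is $K\in\N$ with $K\le C(d/\eps)^{6\kappa+2}$ such that $|u_d(t,x)-u_d(t',x)|\le\eps/3$ whenever $x\in Q_\eps$ and $|t-t'|\le T/K$. For $k\in\{0,\dots,K\}$ let
\begin{equation}
b_k(\tau)=\max\{0,1-|K\tau-k|\},\qquad\chi_k(\tau)=\tfrac12\bigl(1-\cos(\pi b_k(\tau))\bigr).
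\end{equation}
On $[k/K,(k+1)/K]$ we have $b_k+b_{k+1}=1$, and all other $b_j$ vanish. The $\chi_k$ are thus nonnegative and sum to $1$ on $[0,1]$. It follows that
\begin{equation}
\psi(\tau,x)=\sum_{k=0}^K\chi_k(\tau)\,v(kT/K,x)
\end{equation}
satisfies $|\psi(t/T,x)-u_d(t,x)|\le2\eps/3$ on $[0,T]\times Q_\eps$.

Let $\cV'$ consist of the functions $(\tau,x)\mapsto\varphi(x)$, $\varphi\in\cV$, and $(\tau,x)\mapsto b_k(\tau)$. By Lemma~\ref{lem:oned}, each $b_k$ is approximated within $\eta$ by an ANN with $h$ hidden layers and at most $8/\eta+2(h-1)$ neurons. Hence
\begin{equation}
\cV'\subseteq\cA(d+1,h,\gamma,\Lambda'),\qquad\Lambda'=(8+2h)K\Lambda.
\end{equation}
Atoms over $\cV$, regarded as functions of $(\tau,x)$, belong to $\cK(\cV')$. Moreover, $\|\chi_k\|_{\cV'}\le(3+\pi)/2\le4$. Lemma~\ref{lem:algebra}\ref{it:prod} therefore gives $\|\psi\|_{\cV'}\le4(K+1)B$.

By Proposition~\ref{prop:layer} and \eqref{eq:scaling} we obtain $\psi\in\cA(d+1,h+1,\gamma_1,4(K+1)B\Lambda')$, where $\gamma_1$ depends only on $\gamma$. Take an ANN for $\psi$ with accuracy $\eta=\eps/3$ and absorb the substitution $\tau=t/T$ into its first affine map. This ANN satisfies \eqref{eq:error}. The bound on its parameters follows from \eqref{eq:neurons}, the bound on $K$, and $d\le\Lambda$.
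\end{proof}

\subsection{Upper bounds for specific classes of nonlinearities}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The exponents $\gamma_1,\gamma_2,\gamma_3$ below depend only on $\kappa$. Lemma~\ref{lem:data} and Proposition~\ref{prop:transfer}, with $\cV=\{g_d\}$ and $h=H$, show that
\begin{equation}\label{eq:onelayer}
\Cost_{H+1}(d,\eps)\le C(dB/\eps)^{\gamma_1}
\end{equation}
whenever $B\ge1$ and some $v\in\cC_d$ satisfies $\|u_d-v\|_\infty\le\eps/3$ and $\|v\|_{g_d}\le B$. Combining \eqref{eq:onelayer} with Proposition~\ref{prop:analytic} proves item~\ref{it:an}. Combining it with Lemma~\ref{lem:picard} and with Proposition~\ref{prop:smooth} proves the two parts of item~\ref{it:li}.

For item~\ref{it:ge}, take $\cV$ and $\tilde v$ from Proposition~\ref{prop:gevrey} with $\delta=\eps/3$. Lemma~\ref{lem:data}, Proposition~\ref{prop:layer}, and \eqref{eq:scaling} give
\begin{equation}
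\cV\subseteq C\eps^{-1}\cK(\{g_d\})\subseteq\cA(d,H+1,\gamma_2,Cd/\eps).
\end{equation}
Proposition~\ref{prop:transfer}, with $h=H+1$ and $B=C\eps^{-2}$, yields $\Cost_{H+2}(d,\eps)\le C(d\eps^{-4})^{\gamma_3}$. All three items therefore hold with $\gamma=\max\{\gamma_1,4\gamma_3\}$.
\end{proof}

\section{Lower bounds for ANNs with one hidden layer}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We use initial values which depend on averages over large blocks of coordinates. Diffusion hardly moves such averages, so the solution is close to the composition of the initial value with the flow of $y'=f(y)$. We first show that certain oscillating functions of $k$ variables require many ridge functions. We then show that every nonlinear flow produces such functions for all $k$.

\subsection{Lower bounds for sums of ridge functions}

\begin{lemma}\label{lem:ridge}
Let $k\ge2$, let $\Theta\in C(\R^k,\R)$ be $2\pi$-periodic in each variable, and assume that
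\begin{equation}\label{eq:coefficient}
c=(2\pi)^{-k}\int_{[0,2\pi]^k}\Theta(\theta)e^{-\ii(\theta_1+\dots+\theta_k)}\dd\theta\ne0.
\end{equation}
Then the following holds for all sufficiently large $\ell\in\N$, with $m=\ell^{10}$. Every function $F(y)=\sum_{j=1}^NF_j(\langle w_j,y\rangle)$ with $N\le\ell^{k-1}/(k-1)!$, $w_j\in\R^k$, and $F_j\in C(\R,\R)$ satisfies
\begin{equation}\label{eq:ridge}
\sup_{y\in[0,3]^k}\bigl|F(y)-\Theta(my_1^2/2,\dots,my_k^2/2)\bigr|>|c|/2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Let $\ell\ge2$ and suppose that $F$ violates \eqref{eq:ridge}. Then $|F|\le\|\Theta\|_\infty+|c|$ on $[0,3]^k$.

The space of homogeneous real polynomials of degree $\ell$ in $k$ variables has dimension $\binom{\ell+k-1}{k-1}>N$. So it contains some $p\ne0$ which vanishes at $w_1,\dots,w_N$. Let $y^*$ maximize $|p|$ on $[1,2]^k$, and normalize $p(y^*)=1$. Markov's inequality states that $\max_{[1,2]}|q'|\le2\ell^2\max_{[1,2]}|q|$ for univariate polynomials $q$ of degree at most $\ell$. Applied in each variable, it gives
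\begin{equation}\label{eq:markov}
|\partial^\nu p(y^*)|\le(2\ell^2)^{|\nu|}\qquad(\nu\in\N_0^k).
\end{equation}

Let $\rho=\ell^{-7}$ and let $\omega$ be the density of the sum of $\ell+2$ independent random vectors which are uniform on $[-\rho/2,\rho/2]^k$. Then $\omega$ is of class $C^\ell$ and is supported in $[-\ell^{-6},\ell^{-6}]^k$. Placing the derivatives on different convolution factors shows that $\|\partial^\nu\omega\|_{L^1}\le(2/\rho)^{|\nu|}$ for $|\nu|\le\ell$. We estimate
\begin{equation}
\Gamma=\int F(y^*+z)e^{-\ii m\langle y^*,z\rangle}\omega(z)\dd z
\end{equation}
in two ways.

First, $p(\partial)F=0$ in the sense of distributions, because $p$ is homogeneous and $p(w_j)=0$ for all $j$. Homogeneity and Taylor's formula also give
\begin{equation}
p(\partial)\bigl[e^{-\ii m\langle y^*,z\rangle}\omega(z)\bigr]
=(-\ii m)^\ell e^{-\ii m\langle y^*,z\rangle}\sum_{|\nu|\le\ell}\Bigl(\frac\ii m\Bigr)^{|\nu|}\frac{\partial^\nu p(y^*)}{\nu!}\,\partial^\nu\omega(z).
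\end{equation}
The integral of the left side against $F(y^*+z)$ vanishes. Isolating the term $\nu=0$ and using \eqref{eq:markov}, we obtain
\begin{equation}\label{eq:small}
|\Gamma|\le(\|\Theta\|_\infty+|c|)\sum_{\nu\ne0}\frac1{\nu!}\Bigl(\frac{4\ell^2}{m\rho}\Bigr)^{|\nu|}
=(\|\Theta\|_\infty+|c|)(e^{4k/\ell}-1).
\end{equation}

Second, let $z$ be a random vector with density $\omega$ and put $\theta_i=m(y_i^*)^2/2+my_i^*z_i$. Then $|m(y_i^*+z_i)^2/2-\theta_i|\le\ell^{-2}$. Since $F$ violates \eqref{eq:ridge} and $\Theta$ is uniformly continuous,
\begin{equation}
|\Gamma|\ge\bigl|\E[\Theta(\theta)e^{-\ii(\theta_1+\dots+\theta_k)}]\bigr|-|c|/2-o(1)
\end{equation}
as $\ell\to\infty$, uniformly in $F$. For every $n\in\mathbb Z^k\setminus\{0\}$ we have $|\E[e^{\ii\langle n,\theta\rangle}]|\le2/(m\rho)=2\ell^{-3}$, because all $y_i^*\ge1$. Approximation by trigonometric polynomials therefore shows that the expectation above tends to $c$, uniformly in $y^*$. Thus $|\Gamma|\ge|c|/2-o(1)$, which contradicts \eqref{eq:small} for large $\ell$.
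\end{proof}

\subsection{Properties of nonlinear scalar flows}

\begin{lemma}\label{lem:flow}
Let $T$, $f$, $I$ be as in Theorem~\ref{thm:lower}, and let $Y_t(y)$ solve $\frac{\partial}{\partial t}Y_t(y)=f(Y_t(y))$, $Y_0(y)=y$. Then there is $t\in(0,T]$ such that for every $k\ge2$ there are $o\in\R$, $r>0$ with $[o-kr,o+kr]\subseteq I$ for which
\begin{equation}\label{eq:theta}
\Theta(\theta)=Y_t\bigl(o+r(\cos\theta_1+\dots+\cos\theta_k)\bigr)
\end{equation}
satisfies \eqref{eq:coefficient}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Suppose that for every $t\in(0,T]$ the map $Y_t$ agrees on $I$ with a polynomial $p_t$. Since $Y_t$ is injective, $\deg p_t\ge1$. Choose a nondegenerate interval $I'\subseteq I$ and $t_0\in(0,T]$ with $Y_t(I')\subseteq I$ for all $t\le t_0$. For $t\le t_0$ and $n\in\N$, the polynomial $p_t$ agrees on $I'$ with the $n$-th iterate of $p_{t/n}$. Hence $\deg p_t=(\deg p_{t/n})^n$ for every $n$, which forces $\deg p_t=1$. But then $f=\lim_{t\downarrow0}(Y_t-\mathrm{id})/t$ is affine on $I$, a contradiction. So we can fix $t\in(0,T]$ such that $Y_t$ is not a polynomial on $I$.

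Let $\theta_1,\dots,\theta_k$ be independent and uniform on $[0,2\pi]$, and put $S=\sum_i\cos\theta_i$ and $\Pi=\prod_i\cos\theta_i$. As \eqref{eq:theta} is even in each variable, its coefficient \eqref{eq:coefficient} equals $c(o,r)=\E[Y_t(o+rS)\Pi]$. Note that $\E[S^j\Pi]=0$ for $j<k$ and $\E[S^k\Pi]=k!\,2^{-k}$. For $\varphi\in C_c^\infty(I)$, Taylor's formula therefore gives
\begin{equation}
r^{-k}\int c(o,r)\varphi(o)\dd o=\int Y_t(y)\,r^{-k}\,\E[\varphi(y-rS)\Pi]\dd y
\longrightarrow(-2)^{-k}\int Y_t(y)\varphi^{(k)}(y)\dd y
\end{equation}
as $r\downarrow0$. If $c(o,r)$ vanished for all admissible $(o,r)$, the $k$-th distributional derivative of $Y_t$ would vanish on $I$. Then $Y_t$ would be a polynomial on $I$, contrary to the choice of $t$.
\end{proof}

\subsection{Lower bounds for solutions of semilinear heat equations}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $t$ from Lemma~\ref{lem:flow}. For $k\ge2$ let $o_k,r_k,\Theta_k$ be as in that lemma and let $c_k\ne0$ be the coefficient \eqref{eq:coefficient} of $\Theta_k$. Note that $kr_k\le|I|$. Fix $\chi\in C_c^\infty((-1,4),[0,1])$ with $\chi=1$ on $[0,3]$. In this proof $C$ depends only on $T$, $f$, $I$, and $\chi$.

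Suppose that $d=2^k\ell^{22}$ with $k\ge2$ and with $\ell\ge3$ odd. The number $d$ determines $k$ and $\ell$. Let $m=\ell^{10}$ and $b=\ell^{22}$, and choose disjoint sets $D_1,\dots,D_k\subseteq\{1,\dots,d\}$ with $b$ elements each. Define
\begin{equation}
y_i(x)=\frac3b\sum_{j\in D_i}x_j,\qquad
g_d(x)=o_k+r_k\sum_{i=1}^k\chi(y_i(x))\cos\bigl(my_i(x)^2/2\bigr).
\end{equation}
For all other $d$ let $g_d$ be a constant in $I$.

The function $y\mapsto\chi(y)\cos(my^2/2)$ is $Cm$-Lipschitz and vanishes outside $[-1,4]$. Hence $\|\nabla g_d\|\le Cm/\sqrt b\le C$. By Lemma~\ref{lem:oned}, $g_d$ is approximated within $\eps$ on all of $\R^d$ with one hidden layer of at most $Ckm/\eps\le Cd/\eps$ neurons. Lemma~\ref{lem:perturb}, applied with a spatially constant solution, shows that the $u_d$ are bounded uniformly in $d$. This proves (i).

For $d=2^k\ell^{22}$ and $x\in\R^d$, compare $u_d$ with the spatially constant solution $s\mapsto Y_s(g_d(x))$. Since $y_i(Z)$ has standard deviation $3/\sqrt b$, Lemma~\ref{lem:perturb} gives
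\begin{equation}\label{eq:ode}
|u_d(t,x)-Y_t(g_d(x))|\le e^{LT}\,\E|g_d(x+\sqrt{2t}Z)-g_d(x)|\le Cm/\sqrt b=C/\ell.
\end{equation}
For $y\in[0,3]^k$ define $x(y)\in[0,1]^d$ by $x_j(y)=y_i/3$ for $j\in D_i$, and by $x_j(y)=0$ for the remaining $j$. This map is linear, so it turns ridge functions of $x$ into ridge functions of $y$. Moreover,
\begin{equation}
Y_t(g_d(x(y)))=\Theta_k(my_1^2/2,\dots,my_k^2/2).
\end{equation}

Given $\gamma>0$, fix $k$ with $k-1>22\gamma$ and put $\eps=|c_k|/4$. For all sufficiently large odd $\ell$, the conclusion of Lemma~\ref{lem:ridge} holds for $\Theta_k$, the right side of \eqref{eq:ode} is at most $\eps$, and
\begin{equation}
d^\gamma=2^{k\gamma}\ell^{22\gamma}\le\ell^{k-1}/(k-1)!.
\end{equation}
For these $\ell$, \eqref{eq:ridge} and \eqref{eq:ode} imply \eqref{eq:lower}. This proves (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} J.~A. Acebr\'on and \'A. Rodr\'iguez-Rozas. A new parallel solver suited for arbitrary semilinear parabolic partial differential equations based on generalized random trees. \emph{J. Comput. Phys.} 230 (2011). arXiv:2402.06491.

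\bibitem{AJKKP} J. Ackermann, A. Jentzen, T. Kruse, B. Kuckuck, and J.~L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for Kolmogorov partial differential equations with Lipschitz nonlinearities in the $L^p$-sense. arXiv:2309.13722 (2023).

\bibitem{AJKP} J. Ackermann, A. Jentzen, B. Kuckuck, and J.~L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations. arXiv:2406.10876 (2024).

\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{Barvinok} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

\bibitem{BK} R.~E. Bellman and R.~E. Kalaba. \emph{Quasilinearization and Nonlinear Boundary-Value Problems}. American Elsevier, 1965.

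\bibitem{CHW} P.~A. Cioica-Licht, M. Hutzenthaler, and P.~T. Werner. Deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear partial differential equations. arXiv:2205.14398 (2022).

\bibitem{Daniely} A. Daniely. Depth separation for neural networks. \emph{Conference on Learning Theory} (2017).

\bibitem{ES} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. \emph{Conference on Learning Theory} (2016).

\bibitem{GGJ} L. Gonon, R. Graeber, and A. Jentzen. The necessity of depth for artificial neural networks to approximate certain classes of smooth and bounded functions without the curse of dimensionality. arXiv:2301.08284 (2023).

\bibitem{GGJKS} L. Gonon, P. Grohs, A. Jentzen, D. Kofler, and D. \v{S}i\v{s}ka. Uniform error estimates for artificial neural network approximations for heat equations. \emph{IMA J. Numer. Anal.} 42 (2022), 1991--2054.

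\bibitem{GHJW} P. Grohs, F. Hornung, A. Jentzen, and P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Mem. Amer. Math. Soc.} 284 (2023).

\bibitem{GIJK} P. Grohs, S. Ibragimov, A. Jentzen, and S. Koppensteiner. Lower bounds for artificial neural network approximations: A proof that shallow neural networks fail to overcome the curse of dimensionality. arXiv:2103.04488 (2021).

\bibitem{HJE} J. Han, A. Jentzen, and W. E. Solving high-dimensional partial differential equations using deep learning. \emph{Proc. Natl. Acad. Sci. USA} 115 (2018), 8505--8510.

\bibitem{HOTTW} P. Henry-Labord\`ere, N. Oudjane, X. Tan, N. Touzi, and X. Warin. Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55 (2019), 184--210.

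\bibitem{Hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.

\bibitem{HJKN} M. Hutzenthaler, A. Jentzen, T. Kruse, and T.~A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. \emph{Partial Differ. Equ. Appl.} 1 (2020). arXiv:1901.10854.

\bibitem{MLP} M. Hutzenthaler, A. Jentzen, T. Kruse, T.~A. Nguyen, and P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. \emph{Proc. R. Soc. A} 476 (2020), 20190630.

\bibitem{LP} V.~Ya. Lin and A. Pinkus. Fundamentality of ridge functions. \emph{J. Approx. Theory} 75 (1993), 295--311.

\bibitem{MLLR} T. Marwah, Z.~C. Lipton, J. Lu, and A. Risteski. Neural network approximations of PDEs beyond linearity: A representational perspective. arXiv:2210.12101 (2022).

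\bibitem{McKean} H.~P. McKean. Application of Brownian motion to the equation of Kolmogorov--Petrovskii--Piskunov. \emph{Comm. Pure Appl. Math.} 28 (1975), 323--331.

\bibitem{MS} I. Mukhammadiev and D. Salimova. Residual neural networks overcome the curse of dimensionality for semilinear heat equations. arXiv:2609.03626 (2026).

\bibitem{NN1} A. Neufeld and T.~A. Nguyen. Multilevel Picard approximations and deep neural networks with ReLU, leaky ReLU, and softplus activation overcome the curse of dimensionality when approximating semilinear parabolic partial differential equations in $L^p$-sense. arXiv:2409.20431 (2024).

\bibitem{NN2} A. Neufeld and T.~A. Nguyen. Rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of gradient-dependent semilinear heat equations. arXiv:2403.09200 (2024).

\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, Expos\'e~V, \'Ecole Polytechnique.

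\bibitem{PINN} M. Raissi, P. Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.} 378 (2019), 686--707.

\bibitem{DGM} J. Sirignano and K. Spiliopoulos. DGM: A deep learning algorithm for solving partial differential equations. \emph{J. Comput. Phys.} 375 (2018), 1339--1364.

\bibitem{VRPS} G. Vardi, D. Reichman, T. Pitassi, and O. Shamir. Size and depth separation in approximating benign functions with neural networks. arXiv:2102.00314 (2021).

\end{thebibliography}

\end{document}
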